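\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\Ex{\mathbf E}
\def\cl{\operatorname{cl}}
\def\co{\operatorname{co}}
\def\dist{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Testing stationary processes by reading a bounded number of letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued sample $X_1,\dots,X_n$ comes from an unknown stationary ergodic distribution. We want to know whether this distribution lies in a family $H$ or is $\epsilon$-far from $H$ in Ornstein's distance $\bar d$. No sample size suffices for all the alternatives. We ask whether the number of letters that the test actually reads can nevertheless be bounded, if the test may choose their positions. For every $H$ closed under ergodic decomposition we obtain a necessary and sufficient topological condition. For a process generated by a nilsystem, we show that a bounded number of letters suffices if the conjugacy class of the translating element is flat, and that flatness is also necessary up to step three. Consequently, all nilsystems of step at most two can be tested in this way, while an explicit five-dimensional one of step three cannot.
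\end{abstract}

\section{Introduction}
Suppose that a stationary ergodic process over a finite alphabet has produced a sample $X_1,\dots,X_n$. We wish to check whether its distribution is a given one, $\rho$, or is far from $\rho$. Nothing is assumed about independence or rates of mixing.

Ryabko \cite[Proposition 1]{R14} showed that no sample size guarantees a small error here: $\rho$ cannot be tested uniformly against any ball in the distributional distance $d$. He suggested that hypotheses should be formulated in a stronger distance. The standard candidate is Ornstein's $\bar d$, the fraction of letters that must be changed to turn one process into the other. But the set of processes that are $\bar d$-far from $\rho$ is $d$-open, so the negative result still applies.

The obstacle in \cite{R14} is a process that behaves like $\rho$ for very long stretches. Such a process forces the observations to be \emph{spread over a long time}. It is not clear that it forces them to be \emph{numerous}. This raises the question studied here: for which hypotheses can the number of letters read be bounded uniformly, although the length of the sample cannot?

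\smallskip\noindent{\bf Consistency.}
Call a family $H$ \emph{verifiable} if for all $\epsilon,\alpha>0$ there are a number $q$ and a randomized test with the following properties. Whatever $n$ is, the test reads at most $q$ letters of the sample. Its Type I error is at most $\alpha$ for all $n$ and all distributions in $H$. Its Type II error is asymptotically at most $\alpha$ for every stationary ergodic distribution at $\bar d$-distance more than $\epsilon$ from $H$. Thus one budget $q$ serves for all alternatives, and only the time span needed depends on the alternative.

With $d$ in place of $\bar d$, every process would be verifiable, since a bounded number of randomly placed windows suffice to estimate the frequencies of short words. With $\bar d$, a bounded number of letters must certify the structure of the process on all time scales at once.

\smallskip\noindent{\bf The results.}
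We strengthen the distributional distance by allowing arbitrary gaps between the letters of a word and taking the supremum over the gaps. The resulting distance $d^*$ gives an exact criterion. We then apply the criterion to processes generated by nilsystems, that is, by translations $x\mapsto gx$ of compact quotients of nilpotent Lie groups. These include periodic and Sturmian processes and codings of polynomial sequences.

\smallskip\noindent{\bf Theorem.}
A stationary ergodic process $\rho$ is verifiable if and only if every sequence of stationary processes that converges to $\rho$ in $d^*$ also converges to it in $\bar d$. A process isomorphic to an ergodic nilsystem is verifiable if the conjugacy class of $g$ is a coset of a subgroup. If the commutator subgroup is abelian, in particular if the step is at most three, then this condition is also necessary.

\smallskip
The criterion extends to all composite hypotheses that satisfy the sufficient condition of \cite{R14}. The second part shows that the boundary of verifiability runs through a class of completely deterministic processes, and that its position there is decided by curvature.

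\smallskip\noindent{\bf Prior work.}
Conditions for the existence of tests that read the whole sample are given in \cite{Nobel,R12,R14}; see also the book \cite{R19} and the recent work \cite{Yao} on a conjecture stated there. Ornstein \cite{Ornstein} characterized the processes for which closeness in $d$ together with closeness in entropy implies closeness in $\bar d$. Our criterion has the same form, with $d^*$ as the premise. Its proof uses minimax duality for tests, which goes back to Le Cam and Kraft; see \cite{LRR} for the general form.

Counting queries is the point of view of property testing. The nearest model is that of Goldreich and Ron \cite{GR}, who query independent long strings and use the finite-length version of $\bar d$. They make no stationarity assumption and require a guarantee at each length.

Local testability of linear and polynomial functions originates in \cite{BLR,AKKLR}. Eisner and Tao \cite{ET} proved the version for ergodic systems, which we use, and Candela and Szegedy \cite{CS} proved a stability theorem for maps into nilmanifolds. These results conclude that the data are close to \emph{some} polynomial object. We have to distinguish the orbits of one element $g$ from those of arbitrarily close elements, and this turns out to be possible for some $g$ and impossible for others.

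The word ``flat'' is borrowed from the theory of coadjoint orbits \cite{MW}. Our negative result uses polynomial divergence of nearby orbits, as in \cite{Ratner}, and an oscillation argument in the spirit of work on dilated curves \cite{KSS}.

\section{Preliminaries}\label{s:prel}
Let $A$ be a finite alphabet and $\sigma$ the shift on $A^\Z$. Write $\S$ for the set of stationary distributions on $A^\Z$ and $\E$ for the ergodic ones. The {\bf distributional distance} is $d(\mu,\nu)=\sum_i2^{-i}|\mu(B_i)-\nu(B_i)|$, where $B_i$ runs through all words. It makes $\S$ a compact convex set, and topological terms refer to $d$ unless we say otherwise.

The ergodic decomposition of $\rho\in\S$ is a probability measure $W_\rho$ on $\E$. A non-empty $H\subset\E$ is {\bf closed under ergodic decomposition} if $W_\rho(H)=1$ for all $\rho$ in the closure $\cl H$. This is the sufficient condition of \cite{R14}. It holds for singletons, and it implies that $H=\cl H\cap\E$ is Borel. The closed convex hull of $H$ is denoted $\co H$.

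{\bf Ornstein's distance} $\bar d(\mu,\nu)$ is the minimum of $\Pr(X_0\ne X'_0)$ over stationary couplings of $X\sim\mu$ and $X'\sim\nu$. It is a jointly convex and jointly lower semicontinuous metric, and the entropy rate $h$ is uniformly $\bar d$-continuous. For these facts, and for the basic properties of couplings used below, see \cite{Glasner}.

A \emph{$q$-letter event} is a subset of $A^\Z$ that depends on at most $q$ coordinates, not necessarily adjacent. Define
$$
d_q(\mu,\nu)=\sup\{|\mu(E)-\nu(E)|: E\text{ is a $q$-letter event}\},\qquad d^*=\sum_{q\ge1}2^{-q}d_q .
$$
Since $d_q\le q\bar d$, the topology of $d^*$ lies between those of $d$ and $\bar d$.

A {\bf $q$-letter test} is a sequence of randomized decisions $\phi_n\in\{0,1\}$. For each $n$ it draws, independently of the data, a set $F\subset\{1,\dots,n\}$ with $|F|\le q$ and a function $A^F\to\{0,1\}$, and applies the function to $(X_t)_{t\in F}$. Adaptive choice of positions would change none of the results, because a decision tree of depth $q$ involves at most $|A|^q$ positions. A set $H\subset\E$ is {\bf verifiable} if for all $\epsilon,\alpha\in(0,1)$ there are $q$ and a $q$-letter test such that
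\begin{align*}
\rho(\phi_n=1)&\le\alpha &&\text{for all $n$ and all }\rho\in H,\\
\limsup_{n\to\infty}\nu(\phi_n=0)&\le\alpha &&\text{for all $\nu\in\E$ with }\bar d(\nu,H)>\epsilon .
\end{align*}
A process $\rho$ is verifiable if $\{\rho\}$ is.

\smallskip
Let $G$ be a connected, simply connected nilpotent Lie group of step $s$, with Lie algebra $\mathfrak g$ and lower central series $G=G_1\supset\dots\supset G_{s+1}=\{1\}$. Let $g\in G$. Let $L$ be either $G$ or a connected normal subgroup of codimension one that does not contain $g$; in both cases $G_2\subset L$. Let $\Gamma\subset L\langle g\rangle$ be a lattice in $G$. A {\bf nilsystem} is the compact manifold $M=L\langle g\rangle/\Gamma\subset G/\Gamma$ with its Haar probability measure $m$ and the map $x\mapsto gx$. We fix a metric $\dist$ on $G/\Gamma$.

The second option for $L$ accommodates disconnected groups. Every ergodic nilsystem in the usual sense has this form, with no increase of step: take for $L$ the universal cover of the identity component of the acting group, and extend $L\rtimes\langle g\rangle$ to $G=L\rtimes\R$.

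A process is \emph{isomorphic} to the nilsystem if it is the law of $(P(g^tx))_{t\in\Z}$, $x\sim m$, for a measurable $P:M\to A$ such that this sequence almost surely determines $x$. By Krieger's generator theorem, every ergodic nilsystem is isomorphic to a binary process.

The conjugacy class of $g$ in $G$ is $Cg$, where
$$
C=\{\kappa(b):b\in L\}\subset G_2,\qquad \kappa(b)=b^{-1}gbg^{-1}.
$$
We call the nilsystem {\bf flat} if $C$ is a subgroup. In that case $C$ is normal, because $Cg$ is invariant under conjugation. It is also connected and, by (F1) below, closed. Writing $\mathfrak c$ for its Lie algebra and projecting to $G/C$, we get
\begin{equation}\label{eq:flat}
\log(Cg)=\log g+\mathfrak c .
\end{equation}

We use the following known facts. Here and below, $\chi(x)=e^{2\pi ix}$.
\begin{itemize}
\item[(F1)] $\Gamma\cap G_i$ is cocompact in $G_i$, the set $\log\Gamma$ lies in a lattice of the vector space $\mathfrak g$, and conjugacy classes in $G$ are closed \cite[Chs.~3, 5]{CG}. An ergodic nilsystem is uniquely ergodic \cite[Ch.~11]{HK}.

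\item[(F2)] (Lazard, Leibman; see \cite[Ch.~14]{HK}.) The maps
$p(t)=a_1^{\binom t1}\cdots a_s^{\binom ts}$ with $a_i\in G_i$
form a group under pointwise multiplication. The identities involved are polynomial in $t$, so $t$ may range over $\R$.

\item[(F3)] (\cite[Ch.~12]{HK}.) The torus $K=G_s/(\Gamma\cap G_s)$ acts freely on $G/\Gamma$. There is a compact set $Q\subset(G/\Gamma)^{\{0,1\}^{s+1}}$, the set of cubes, that contains $(g^{\omega\cdot h}x)_\omega$ for all $x$ and all $h\in\Z^{s+1}$. If $(x_\omega)\in Q$ and $(w_\omega x_\omega)\in Q$ with $w_\omega\in K$, then $\sum_\omega(-1)^{|\omega|}w_\omega=0$.

\item[(F4)] (\cite[Theorem 1.3]{ET}.) Let $u$ be a function with $|u|\le1$ on an ergodic system with shift $\sigma$. The seminorm $\|u\|_{U^k}$ is defined by letting its $2^k$th power be the iterated Ces\`aro limit, over $h_1,\dots,h_k$, of $\int\prod_{\omega\in\{0,1\}^k}u_\omega\circ\sigma^{\omega\cdot h}$. Here $u_\omega=u$ for even $|\omega|$ and $u_\omega=\bar u$ for odd $|\omega|$. If $\|u\|_{U^k}\ge1-\eta$, then there is a measurable $\R/\Z$-valued $p$ with $\Delta^kp=0$ and $\|u-\chi(p)\|_1\le\eta'$, where $\Delta p=p\circ\sigma-p$. The bound $\eta'$ depends only on $k$ and $\eta$, and tends to $0$ with $\eta$.

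\item[(F5)] (\cite[Proposition 2.1]{SW}.) If a real polynomial $p$ of degree at most $s$ in a fixed number of variables has a non-constant coefficient of absolute value at least $R$, then the average of $\chi(p)$ over a fixed ball centred at the origin is $O(R^{-1/s})$.
\end{itemize}

\section{Main results}\label{s:main}
All our tests have the following form. Let $\hat\nu_n\in\S$ be the process obtained by repeating the sample $X_1,\dots,X_n$ periodically and choosing the phase uniformly at random. For each $n$ the test has a finite list of $q$-letter events, a probability distribution on this list, and a threshold. In each of a fixed number of independent rounds it draws an event and a phase, and checks whether the event occurs in the shifted periodic sequence. It outputs $1$ if the proportion of successes exceeds the threshold.

\begin{theorem}[criterion]\label{th:crit}
Let $H\subset\E$ be closed under ergodic decomposition. Then $H$ is verifiable if and only if, for every sequence $\nu_j\in\S$,
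\begin{equation}\label{eq:crit}
d^*(\nu_j,\co H)\to0\quad\text{implies}\quad\bar d(\nu_j,\co H)\to0 .
\end{equation}
In that case tests of the above form suffice.
\end{theorem}

Note that the processes $\nu_j$ need not be ergodic, although the alternatives in the testing problem are.

\begin{theorem}[nilsystems]\label{th:nil}
Let $\rho\in\E$.
\begin{itemize}
\item[(i)] If $\rho$ is isomorphic to a flat ergodic nilsystem of any step, or to an inverse limit of such systems, then $\rho$ is verifiable.
\item[(ii)] If $\rho$ is isomorphic to an ergodic nilsystem that is not flat and has $G_2$ abelian, then $\rho$ is not verifiable.
\end{itemize}
In particular, a process isomorphic to an ergodic nilsystem of step at most three is verifiable if and only if the nilsystem is flat.
\end{theorem}

The last assertion follows from $[G_2,G_2]\subset G_4$. The proofs are in Section~\ref{s:proofs}.

The reason for the dichotomy is as follows. Seen from a starting point $y\Gamma$, the orbit is generated by $y^{-1}gy$, an unknown point of the conjugacy class. A bounded number of letters determine approximately, modulo $1$, any integer linear functional of the logarithm of this point, however large its coefficients are. If the class is flat, there are large functionals that are almost constant on it, and they reveal an arbitrarily small displacement off the class. If the class is curved, a functional large enough to reveal a small displacement within its affine hull also oscillates rapidly along the class, and the displacement is hidden.

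\section{Examples}\label{s:ex}
If $s\le2$, or if $L$ is abelian, then $\kappa$ is a homomorphism, so the nilsystem is flat. Ergodic systems with discrete spectrum are inverse limits of nilsystems of step one. Theorem~\ref{th:nil} therefore gives the following.

\begin{corollary}
An ergodic process is verifiable if it has discrete spectrum, or is isomorphic to an inverse limit of $2$-step nilsystems, or is isomorphic to a unipotent affine map of a torus.
\end{corollary}

For instance, let $\beta_k$ be irrational and let $\beta_0,\dots,\beta_{k-1}$ be independent and uniform on $\R/\Z$. The binary process that records whether $\sum_{i\le k}\beta_i\binom ti$ falls in a given arc is verifiable, for every degree $k$.

The corollary does not extend to step three. Let $G=L$ have the Lie algebra with basis $Z_1,\dots,Z_5$ and non-zero brackets
$$
[Z_1,Z_2]=Z_3,\qquad[Z_1,Z_3]=Z_4,\qquad[Z_2,Z_3]=Z_5 .
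$$
Let $\Gamma$ be generated by $\exp Z_1$ and $\exp Z_2$. Let $g=\exp(\alpha_1Z_1+\alpha_2Z_2)$, where $1,\alpha_1,\alpha_2$ are rationally independent. The induced rotation of $G/G_2\Gamma$ is ergodic, hence so is the nilsystem \cite[Ch.~11]{HK}.

\begin{proposition}\label{pr:five}
No process isomorphic to this nilsystem is verifiable. Moreover, there are verifiable processes $X'$ and $X''$ such that the process of pairs $(X'_t,X''_t)$ is isomorphic to it.
\end{proposition}

For comparison, here is what the criterion gives for more familiar hypotheses. The set $H$ of ergodic binary processes in which the word $11$ never occurs is verifiable: replacing $X_t$ by $X_t(1-X_{t-1})$ shows that $\bar d(\nu,\co H)\le\nu(11)\le d_2(\nu,\co H)$. Randomness, on the other hand, cannot be verified. For a fair coin this already follows from the existence of $q$-wise independent processes of zero entropy \cite{Flaminio}, and part (i) below is a routine extension of that observation.

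\begin{proposition}\label{pr:random}
(i) Let $H$ be closed under ergodic decomposition and contain a process of positive entropy at which $h|_H$ is continuous. Then $H$ is not verifiable. This applies to each single ergodic process of positive entropy, and to the set of ergodic Markov processes of order at most $k$.

(ii) A non-constant process that is mixing of all orders is not verifiable.
\end{proposition}

We do not know whether flatness is necessary when $G_2$ is not abelian, or whether any non-constant weakly mixing process is verifiable.

\section{Proofs}\label{s:proofs}
We start with the properties of $\co H$ that are needed for Theorem~\ref{th:crit}.

\begin{lemma}\label{l:face}
Let $H$ be closed under ergodic decomposition, and put $f(\nu)=\bar d(\nu,\co H)$.
\begin{itemize}
\item[(i)] $\co H=\{\rho\in\S:W_\rho(H)=1\}$. If $\mu\in\S$ and $\mu\ll\rho\in\co H$, then $\mu\in\co H$.
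\item[(ii)] The function $f$ is lower semicontinuous and affine on $\S$, and $f(\nu)=\bar d(\nu,H)$ for $\nu\in\E$.
\item[(iii)] Let $\psi:A^\Z\to[0,1]$ be continuous and $\theta=\max_{\rho\in\co H}\rho(\psi)$. Then
$$
a_n(\rho):=\Ex_\rho\Big(\frac1n\sum_{t=0}^{n-1}\psi\circ\sigma^t-\theta\Big)^+\to0\quad\text{uniformly in }\rho\in\co H .
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) $W_\rho(H)$ is the $\rho$-probability that the word frequencies converge to those of some element of $H$. Hence the property $W_\rho(H)=1$ is preserved by mixtures and passes to absolutely continuous stationary measures. Every element of $\co H$ is a mixture of elements of $\cl H$, so it has this property. Conversely, a process with this property is a mixture of elements of $H$.

(ii) Lower semicontinuity and convexity are inherited from $\bar d$, because $\co H$ is compact and convex. For concavity, let $\nu=a\nu_1+(1-a)\nu_2$ with $0<a<1$, and let $\lambda$ be a coupling of $\nu$ with some $\rho\in\co H$ that attains $f(\nu)$. The densities $d\nu_i/d\nu$ are shift-invariant. Multiplying $\lambda$ by them gives stationary couplings $\lambda_i$ of $\nu_i$ with measures that are absolutely continuous with respect to $\rho$, and therefore lie in $\co H$. Since $\lambda=a\lambda_1+(1-a)\lambda_2$, we get $f(\nu)\ge af(\nu_1)+(1-a)f(\nu_2)$. Finally, if $\nu$ is ergodic, then almost every ergodic component of $\lambda$ couples $\nu$ with an element of $H$, so $f(\nu)=\bar d(\nu,H)$.

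(iii) The functions $a_n$ are continuous, and they tend to $0$ pointwise on $\co H$ by (i) and the ergodic theorem. The sequence $na_n$ is subadditive. Hence $a_{2^k}$ is non-increasing in $k$, and it converges uniformly by Dini's theorem. Subadditivity also gives $a_n\le a_{2^k}+2^k/n$.
\end{proof}

Part (iii) takes the place of the deviation bound in \cite[Lemma 2]{R14}, which we do not use, because the passage to the convex hull is essential. For example, let $H$ consist of the two constant binary processes and the symmetric two-state chains with positive switching probability. With switching probability $1/n$, the frequency of ones in a sample of length $n$ stays away from $\{0,\frac12,1\}$ with probability bounded below. So empirical distributions need not approach $H$ itself uniformly.

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Let $H$ be verifiable, and take a $q$-letter test for given $\epsilon$ and $\alpha$. By Lemma~\ref{l:face}(i), its Type I error bound holds on all of $\co H$. If $\nu\in\S$ and $d_q(\nu,\co H)<\delta$, it follows that $\nu(\phi_n=1)\le\alpha+\delta$ for all $n$. Fatou's lemma, applied to the ergodic decomposition of $\nu$, gives $(1-\alpha)W_\nu(f>\epsilon)\le\alpha+\delta$. Since $f$ is convex and lower semicontinuous, Jensen's inequality yields
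$$
f(\nu)\le\int f\,dW_\nu\le\epsilon+\frac{\alpha+\delta}{1-\alpha}.
$$
As $\epsilon,\alpha,\delta$ are arbitrary, (\ref{eq:crit}) follows.

Conversely, assume (\ref{eq:crit}) and fix $\epsilon$ and $\alpha$. The set $U=\{\nu\in\S:f(\nu)>\epsilon\}$ is open and convex by Lemma~\ref{l:face}(ii), and we may assume that it is non-empty. By (\ref{eq:crit}) there are $q$ and $\delta>0$ such that
$$
d_q(\nu,\rho)>4\delta\quad\text{for all }\nu\in U,\ \rho\in\co H .
$$
Choose a sequence of closed $d$-balls contained in $U$ whose interiors cover $U$. Let $U_j\subset U$ be the convex hull of the first $j$ balls; it is compact.

By compactness there are finitely many $q$-letter events $E_1,\dots,E_r$ such that $\max_i(\nu(E_i)-\rho(E_i))>4\delta$ on $U_j\times\co H$. This set is convex, so the minimax theorem provides a probability vector $(p_i)$ for which $\psi_j=\sum_ip_i1_{E_i}$ satisfies
\begin{equation}\label{eq:sep}
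\min_{\nu\in U_j}\nu(\psi_j)\ge\theta_j+4\delta,\qquad\text{where }\theta_j=\max_{\rho\in\co H}\rho(\psi_j).
\end{equation}
For fixed $j$, the number $\hat\nu_n(\psi_j)$ differs from the ergodic average of $\psi_j$ by $O(1/n)$. By Lemma~\ref{l:face}(iii) there are therefore $n_1<n_2<\cdots$ such that
\begin{equation}\label{eq:level}
\rho\big(\hat\nu_n(\psi_j)>\theta_j+\delta\big)\le\alpha/2\quad\text{for all }n\ge n_j,\ \rho\in H .
\end{equation}

For $n<n_1$ the test outputs $0$. For $n_j\le n<n_{j+1}$ it uses the events and probabilities that define $\psi_j$, the threshold $\theta_j+2\delta$, and $R=\lceil\delta^{-2}\ln(2/\alpha)\rceil$ rounds. It reads at most $qR$ letters. Given the sample, the rounds are independent with success probability $\hat\nu_n(\psi_j)$. By Hoeffding's inequality, the proportion of successes deviates from this value by $\delta$ or more in a given direction with probability at most $\alpha/2$. Together with (\ref{eq:level}), this bounds the Type I error by $\alpha$.

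Now let $\nu\in\E$ with $\bar d(\nu,H)>\epsilon$. Then $\nu$ is interior to some $U_{j_0}$, and $\hat\nu_n\to\nu$ almost surely. So $\hat\nu_n\in U_{j_0}$ from some $n$ on, and $U_{j_0}\subset U_j$ for $j\ge j_0$. By (\ref{eq:sep}), the Type II error is asymptotically at most $\alpha/2$.
\end{proof}

For Theorem~\ref{th:nil} we pass from letters to points of an ergodic nilsystem $M$. Consider a sequence of stationary $M$-valued processes $(Y_t)_{t\in\Z}$, indexed by $j$. We suppress $j$, and all limits are as $j\to\infty$. Say that $Y$ \emph{imitates} the system if, for every $q$,
$$
\sup_{F\subset\Z,\ |F|\le q}\ \Ex\min_{x\in M}\max_{t\in F}\dist(Y_t,g^tx)\to0 .
$$
Say that $Y$ is \emph{shadowed} if it has stationary couplings with the orbit process $(g^tx)_{t\in\Z}$, $x\sim m$, such that $\Ex\dist(Y_0,x)\to0$. In words, imitation means that any $q$ points lie near an orbit, and shadowing means that one orbit serves for most times.

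We write $V\approx V'$ if the distance between two random elements tends to $0$ in probability, \emph{uniformly in the time indices on which they depend}. To prove shadowing it suffices to find any random $x\in M$ with $Y_t\approx g^tx$. Indeed, for each $j$ a limit point of the shift averages of the joint law is a stationary coupling, and its $x$-marginal is $m$ by unique ergodicity. Minimizers are always chosen in a Borel way.

\begin{lemma}[from points to letters]\label{l:code}
Let $\rho\in\E$ be isomorphic to an ergodic nilsystem in which every imitating sequence is shadowed, or to an inverse limit of such systems. Then $\rho$ is verifiable.
\end{lemma}

\begin{proof}
Let $d^*(\nu_j,\rho)\to0$ and $\eta>0$. There are a factor map $\pi:A^\Z\to M$ onto one of these systems and a map $P:M\to A$ with $\rho(P(\pi X)\ne X_0)<\eta$. We may take $P$ to be continuous $m$-almost everywhere. Choose maps $\pi_k:A^\Z\to M$ that depend only on the coordinates in $[-k,k]$ and converge to $\pi$ in $\rho$-probability. Let $k=k(j)\to\infty$ so slowly that $d_{k(2k+1)}(\nu_j,\rho)\to0$. Put $Y_t=\pi_k(\sigma^tX)$, where $X\sim\nu_j$.

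For $|F|\le q\le k$, the vector $(X_t,Y_t)_{t\in F}$ depends on at most $k(2k+1)$ letters. Its law therefore changes by $o(1)$ in total variation, uniformly in $F$, when $\nu_j$ is replaced by $\rho$. Under $\rho$ we have $Y_t\approx g^t\pi X$. Hence $Y$ imitates $M$, and $\nu_j(P(Y_0)\ne X_0)\le\eta+o(1)$.

By shadowing and the almost everywhere continuity of $P$, the processes $(P(Y_t))$ and $(P(g^tx))$ are at $\bar d$-distance $o(1)$. The first is within $\eta+o(1)$ of $\nu_j$, and the second is within $\eta$ of $\rho$. Thus $\limsup\bar d(\nu_j,\rho)\le2\eta$, and Theorem~\ref{th:crit} applies.
\end{proof}

\begin{lemma}[reading a logarithm]\label{l:log}
There are a lattice $\Lambda\subset\mathfrak g$ and a uniformly continuous map $\Theta$ from a subset of $(G/\Gamma)^s$ to $\mathfrak g/\Lambda$ such that
$$
\Theta(z\Gamma,z^2\Gamma,\dots,z^s\Gamma)=\log z\bmod\Lambda\quad\text{for all }z\in G .
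$$
\end{lemma}

The point of the lemma is that its accuracy does not depend on the size of $z$.

\begin{proof}
Let $\mathcal P$ be the group in (F2). The coefficients $a_1,\dots,a_i$ of $p\in\mathcal P$ are recovered from $p(1),\dots,p(i)$ by group operations. Hence $p(1),\dots,p(s)$ all lie in $\Gamma$ exactly when all the $a_i$ do. Such $p$ form a subgroup $\mathcal P_\Gamma$, and the fibres of the map $\mathrm{ev}(p)=(p(1)\Gamma,\dots,p(s)\Gamma)$ are the cosets $p\mathcal P_\Gamma$.

Multiplying $p$ on the right by $\gamma^{\binom ti}$ with $\gamma\in\Gamma\cap G_i$ leaves $a_1,\dots,a_{i-1}$ unchanged and replaces $a_i$ by $a_i\gamma$. Doing this for $i=1,\dots,s$ and using (F1), we find a compact set $\mathcal P_0\subset\mathcal P$ that meets every coset.

Since $p(0)=1$ for all $p\in\mathcal P$, the derivative
$$
p\mapsto p'(0)=\sum_{i=1}^s\frac{(-1)^{i-1}}i\log a_i
$$
is a continuous homomorphism from $\mathcal P$ to $(\mathfrak g,+)$. By (F1) it maps $\mathcal P_\Gamma$ into a lattice $\Lambda$. So $\Theta(\mathrm{ev}(p))=p'(0)\bmod\Lambda$ is well defined. Its domain is the compact set $\mathrm{ev}(\mathcal P_0)$, and it is continuous because $\Theta\circ\mathrm{ev}$ is continuous on the compact set $\mathcal P_0$. It remains to take $p(t)=z^t$.
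\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nil}(i)]
By Lemma~\ref{l:code}, it suffices to show that in a flat ergodic nilsystem every imitating sequence $Y$ is shadowed. We use induction on $s$. If $s=1$, the maps $g^t$ are equicontinuous, and imitation with $F=\{0,t\}$ gives $Y_t\approx g^tY_0$. Let $s\ge2$.

\emph{Step 1: reduction to the torus $K$.}
The quotient $M/K$ is a flat ergodic nilsystem with group $G/G_s$. The projection of $Y$ imitates it, and so is shadowed. Lift this coupling to a stationary coupling of $Y$ with an orbit $(g^tx)$ in $M$. The projections of $Y_t$ and $g^tx$ to $M/K$ are then close. Let $w_t\in K$ minimize $\dist(Y_t,w_tg^tx)$, chosen as a fixed Borel function of $(Y_t,g^tx)$. Then $(w_t)$ is stationary, and by compactness
$$
Y_t\approx w_tg^tx .
$$
Imitation with $F=\{0,1\}$ gives $Y_1\approx gY_0$. Since $K$ acts freely and commutes with $g$, this implies $w_1\approx w_0$. Imitation with $F=\{\omega\cdot h:\omega\in\{0,1\}^{s+1}\}$ shows that the distance from $(w_{\omega\cdot h}\,g^{\omega\cdot h}x)_\omega$ to $Q$ is $\approx0$. By (F3) and compactness,
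\begin{equation}\label{eq:cube}
\sum_\omega(-1)^{|\omega|}w_{\omega\cdot h}\approx0\quad\text{uniformly in }h\in\Z^{s+1}.
\end{equation}

\emph{Step 2: the discrepancy is a small constant drift.}
Identify $K$ with a power of $\R/\Z$. Fix a coordinate $l$ and put $u=\chi(w_0^{(l)})$. By (\ref{eq:cube}) and dominated convergence, the mean of $\|u\|_{U^{s+1}}^{2^{s+1}}$ over the ergodic components of the coupling tends to $1$. Outside a set of components of measure $o(1)$, we therefore have
$$
\|u\|_{U^{s+1}}=1-o(1)\quad\text{and}\quad\|u\circ\sigma-u\|_1=o(1).
$$
On such a component, (F4) gives $p$ with $\Delta^{s+1}p=0$ and $\|u-\chi(p)\|_1=o(1)$. It follows that $\|\chi(\Delta^ip)-1\|_1=o(1)$ for $1\le i\le s$.

Suppose that $1\le i\le s$ and that $\Delta^{i+1}p$ is a constant $\theta$. Then $\int\chi(\Delta^ip)=\chi(\theta)\int\chi(\Delta^ip)$. The integral is non-zero, so $\theta=0$, and $\Delta^ip$ is constant by ergodicity. Descending from $i=s$, we find that $\Delta p$ is a constant $c^{(l)}=o(1)$. Consequently,
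$$
\sup_t\|u\circ\sigma^t-\chi(tc^{(l)})u\|_1\le2\|u-\chi(p)\|_1=o(1).
$$
The number $c^{(l)}$ depends measurably on the component, since it is the only atom of mass greater than $1/2$ of the spectral measure of $u$. Set it to $0$ on the exceptional components.

Doing this for every $l$ gives $w_t\approx w_0+tc$. Lift $c$ to an element of $G_s$ near the identity, still denoted $c$, and rename $w_0x$ as $x$. As $c$ is central, we obtain
\begin{equation}\label{eq:drift}
Y_t\approx(cg)^tx,\qquad c\approx1 .
\end{equation}

\emph{Step 3: the drift lies in $C$ with probability tending to one.}
Choose coordinates in which $\mathfrak g=\R^D$ and $\Lambda=\Z^D$. Let $\xi\in\mathfrak c^\perp$, and let $h\in\Z^D$ be an integer point nearest to $\xi$. The set
$$
F=\{kh_l:0\le k\le s,\ 1\le l\le D\}
$$
has at most $sD+1$ elements, so all the estimates in this step are uniform in $\xi$.

By imitation and (\ref{eq:drift}), there is a random $x'\in M$ with $(cg)^tx\approx g^tx'$ for all $t\in F$. In particular $x\approx x'$. We can thus write $x=y\Gamma$ and $x'=y'\Gamma$, where $y\approx y'$ and both lie in a fixed compact subset of $G$. Put
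$$
a=c\,y^{-1}gy,\qquad a'=y'^{-1}gy',\qquad v=\log a-\log a' .
$$
Then $v\approx0$, and for $t\in F$ we have
$$
a^t\Gamma=y^{-1}(cg)^tx\approx y'^{-1}g^tx'=a'^{\,t}\Gamma .
$$
Lemma~\ref{l:log}, applied to $z=a^{h_l}$ and to $z=a'^{\,h_l}$, gives $h_lv\approx0$ modulo $\Z^D$. Taking the $l$th coordinate and summing over $l$, we get $\langle h,v\rangle\approx0$ modulo $1$. Since $h-\xi$ is bounded and $v\approx0$, also $\langle\xi,v\rangle\approx0$ modulo $1$.

By (\ref{eq:flat}) and the centrality of $c$, we have $v\in\log c+\mathfrak c$. Hence $\langle\xi,v\rangle=\langle\xi,\log c\rangle$, and
$$
\sup_{\xi\in\mathfrak c^\perp}\big|\Ex\,\chi(\langle\xi,\log c\rangle)-1\big|\to0 .
$$
For fixed $j$, the averages of this characteristic function over growing balls in $\mathfrak c^\perp$ converge to $\Pr(\log c\in\mathfrak c)$. Therefore $\Pr(c\in C)\to1$.

\emph{Step 4: the drift is absorbed by moving the starting point.}
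The group $L$ acts transitively by conjugation on the closed set $Cg$, so the orbit map $b\mapsto b^{-1}gb$ is open onto $Cg$. On the event $c\in C$ we can therefore write $cg=b^{-1}gb$ with $b\in L$ and $b\approx1$; off this event put $b=1$. Then (\ref{eq:drift}) gives
$$
Y_t\approx b^{-1}g^t(bx)\approx g^t(bx).
$$
Thus $Y$ is shadowed.
\end{proof}

The converse rests on two lemmas about elements $g_j=v_jg$ with $v_j\in G_2$ and $v_j\to1$. Each $g_j$ acts on $M$ and preserves $m$. When $G_2$ is abelian, we treat it as a Euclidean space and let $N$ be the linear span of $C$. The identity
$$
b^{-1}\kappa(b')b=\kappa(b'b)-\kappa(b)
$$
shows that $N$ is invariant under conjugation by $L$.

\begin{lemma}[displacements along $N$ are invisible]\label{l:osc}
Let $G_2$ be abelian and $v_j\in N$. For any bounded measurable functions $f_1,\dots,f_q$ on $M$,
$$
\sup_{t_1,\dots,t_q\in\Z}\Big|\int\prod_if_i(g_j^{t_i}x)\,dm-\int\prod_if_i(g^{t_i}x)\,dm\Big|\to0 .
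$$
\end{lemma}

\begin{proof}
All the maps involved preserve $m$, so by approximation in $L^1$ we may assume that the $f_i$ are smooth. For given $x$ and $t_1,\dots,t_q$, put
$$
\Phi_x(u)=\prod_if_i\big((ug)^{t_i}x\big),\qquad u\in N .
$$
Since $G_2$ is abelian, $(ug)^t=S_t(u)g^t$ for a linear map $S_t$ of $G_2$. For $y\Gamma\in M$, the function $u\mapsto f_i(uy\Gamma)$ on $G_2$ is smooth and periodic under the lattice $y(\Gamma\cap G_2)y^{-1}$. As $y$ can be taken in a fixed compact set, the sum of the absolute values of its Fourier coefficients is bounded independently of $y$. Substituting $S_{t_i}(u)$ and multiplying the $q$ series, we obtain a countable sum
\begin{equation}\label{eq:fourier}
\Phi_x(u)=\sum_{\xi\in N}a_\xi\,\chi(\langle\xi,u\rangle),\qquad\sum_\xi|a_\xi|\le B,
\end{equation}
where $B$ does not depend on $x$ or on the $t_i$.

Let $b$ be uniform in the ball of radius $\eta$ about the identity of $L$, in exponential coordinates. For $v\in N$ we have $(vg)^tbx=b\,(ug)^tx$ with $u=\kappa(b)+b^{-1}vb\in N$. Replace $x$ by $bx$ in the integral, and then drop the leftmost $b$ using the smoothness of the $f_i$. This gives
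$$
\int\prod_if_i\big((vg)^{t_i}x\big)\,dm=\int\Ex_b\,\Phi_x\big(\kappa(b)+b^{-1}vb\big)\,dm(x)+O(\eta),
$$
uniformly in $v$ and the $t_i$. We use this with $v=v_j$ and with $v=0$. By (\ref{eq:fourier}), it remains to prove that for each fixed $\eta$,
$$
\sup_{\xi\in N}\Big|\Ex_b\,\chi\big(\langle\xi,\kappa(b)+b^{-1}v_jb\rangle\big)-\Ex_b\,\chi\big(\langle\xi,\kappa(b)\rangle\big)\Big|\to0 .
$$

For $|\xi|\le R$ the difference is $O(R|v_j|)$. Now let $|\xi|>R$. Both phases are polynomials in $\log b$ of degree at most $s$. The linear map $\xi\mapsto\langle\xi,\kappa(\cdot)\rangle$ is injective on $N$ because $C$ spans $N$, and $\kappa(1)=0$. Hence the second phase has a non-constant coefficient of size at least $c_0|\xi|$, for a fixed $c_0>0$. The coefficients of the first phase differ from those of the second by $O(|v_j||\xi|)$. For large $j$, (F5) therefore bounds both expectations by $O(R^{-1/s})$. Let $j\to\infty$ and then $R\to\infty$.
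\end{proof}

\begin{lemma}[non-conjugate elements separate orbits]\label{l:div}
Suppose that no $g_j$ is conjugate to $g$. Let $\lambda_j$ be probability measures on $M\times M$ invariant under $g\times g_j$. Then $\int\dist(x,x')\,d\lambda_j$ does not tend to $0$.
\end{lemma}

\begin{proof}
Write $|b|=|\log b|$ and $B=\{b\in L:|b|\le r\}$. Fix $r>0$ so small that, for all large $j$ and all $x\in M$, the map $b\mapsto bx$ is injective on $B\cup g_jBg^{-1}$. Let $\eta\in(0,r)$. Given $(x,x')$, call a time $t$ \emph{close} if $g_j^tx'=b_tg^tx$ for some $b_t\in B$, and \emph{very close} if in addition $|b_t|\le\eta$.

If $t$ and $t+1$ are both close, injectivity gives $b_{t+1}=g_jb_tg^{-1}$. So on a maximal interval $I\ni t_0$ of close times, $\log b_t$ equals
$$
p(t)=\log\big(g_j^{t-t_0}b_{t_0}g^{t_0-t}\big),
$$
a polynomial of degree at most $s$. It is not constant, since otherwise $g_j=b_{t_0}gb_{t_0}^{-1}$. Hence $I$ is finite, and $|p(t^*)|>r$ at the first integer $t^*$ after $I$.

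Suppose that more than half of the times in $I$ are very close. If $|I|\ge2s$, then $s+1$ of them are at mutual distances at least $|I|/(4s)$, and Lagrange interpolation gives $|p(t^*)|\le(s+1)(4s)^s\eta$. If $|I|<2s$, a single very close time gives $|p(t^*)|=O(\eta+|v_j|)$. For a sufficiently small fixed $\eta$ and all large $j$, both bounds are less than $r$, which is a contradiction.

So at most half of the times in each interval $I$ are very close. By the ergodic theorem, time $0$ is very close with $\lambda_j$-probability at most $1/2$. On the other hand, time $0$ is very close whenever $\dist(x,x')$ is less than a positive constant that depends only on $\eta$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nil}(ii)]
The group $L$ acts on $Ng$ by conjugation, and $Cg$ is a closed orbit. If this orbit contained a neighbourhood of $g$ in $Ng$, it would also be open, and so equal to $Ng$. Then $C=N$ would be a subgroup, contrary to the assumption. Hence there are $v_j\in N\setminus C$ tending to the identity. The elements $g_j=v_jg$ are not conjugate to $g$.

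Let $P:M\to A$ realize the isomorphism with $\rho$, and let $\nu_j\in\S$ be the law of $(P(g_j^tx))_{t\in\Z}$, $x\sim m$. Lemma~\ref{l:osc}, applied to the indicators of the sets $P^{-1}(a)$, gives $d^*(\nu_j,\rho)\to0$. By Theorem~\ref{th:crit}, it suffices to rule out $\bar d(\nu_j,\rho)\to0$.

Suppose that $\bar d(\nu_j,\rho)\to0$, and lift optimal couplings to $g\times g_j$-invariant measures $\lambda_j$ on $M\times M$ with both marginals equal to $m$. Since the coding determines $x$, for any $\eta>0$ there are $k$ and $\pi:A^{2k+1}\to M$ such that
$$
\int\dist\Big(x,\ \pi\big((P(g^tx))_{|t|\le k}\big)\Big)\,dm<\eta .
$$
For each $t$, the maps $P\circ g_j^t$ converge to $P\circ g^t$ in measure. So the same inequality holds with $g_j$ in place of $g$ when $j$ is large. Under $\lambda_j$, the two words of length $2k+1$ coincide with probability tending to $1$. Hence $\limsup\int\dist(x,x')\,d\lambda_j\le2\eta$. As $\eta$ is arbitrary, this contradicts Lemma~\ref{l:div}.
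\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:five}]
Put $Z=\log g$. For $V=\sum_i\beta_iZ_i$ and $\tau=\beta_1\alpha_2-\beta_2\alpha_1$ we have
$$
e^{\operatorname{ad}V}Z=Z+\tau Z_3+\Big(\frac{\tau\beta_1}2-\beta_3\alpha_1\Big)Z_4+\Big(\frac{\tau\beta_2}2-\beta_3\alpha_2\Big)Z_5 .
$$
So $\log(Cg)$ is the parabolic cylinder
$$
\{Z+z_3Z_3+z_4Z_4+z_5Z_5:\ \alpha_2z_4-\alpha_1z_5=z_3^2/2\}.
$$
By (\ref{eq:flat}) the system is not flat, and Theorem~\ref{th:nil}(ii) applies.

If $G$ is divided by $\exp(\R Z_4)$ or by $\exp(\R Z_5)$, the image of $C$ is the whole commutator subgroup of the quotient. Both factors are therefore flat, and processes $X'$ and $X''$ isomorphic to them are verifiable. The two corresponding circles in $K$ meet only in the identity, so the two factors together determine the point of $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:random}]
(i) Let $\rho\in H$ be the process in question. By Austin's theorem \cite{Austin}, it is isomorphic to the product of a Bernoulli shift and a system $T$ of entropy less than $h(\rho)/2$. Thus $X_t=P(\sigma^tU,T^tz)$, where the $U_t$ are independent, uniform on $\R/\Z$, and independent of $z$. Approximate $P$ in probability by maps $P_k$ that depend only on $U_{-k},\dots,U_k$ and $z$.

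Replace $U$ by $U'_t=\sum_{i<r}\beta_i\binom ti$, where $r=k(2k+1)$ and the $\beta_i$ are uniform on $\R/\Z$ and independent of each other and of $z$. This process is stationary and has zero entropy. Any $r$ of its terms are independent and uniform, because the corresponding integer matrix is non-singular. The law $\nu_k$ of $(P_k(\sigma^tU',T^tz))_t$ therefore satisfies $d^*(\nu_k,\rho)\to0$ and $h(\nu_k)\le h(\rho)/2$.

If $H$ were verifiable, there would be $\rho_k\in\co H$ with $\bar d(\nu_k,\rho_k)\to0$. Then $\rho_k\to\rho$. Since $\rho$ is an extreme point of $\S$, the measures $W_{\rho_k}$ converge weakly to the point mass at $\rho$. They are carried by $H$, so $h(\rho_k)=\int h\,dW_{\rho_k}\to h(\rho)$. This contradicts the uniform $\bar d$-continuity of $h$.

(ii) By (i) we may assume $h(\rho)=0$. Cut $\Z$ between neighbouring integers independently with probability $1/k$, and fill the resulting blocks with independent samples from $\rho$. The process $\nu_k$ so obtained is a factor of an i.i.d.\ process. Hence its only stationary coupling with the zero-entropy process $\rho$ is the independent one \cite{Glasner}, and $\bar d(\nu_k,\rho)=1-\sum_a\rho(a)^2>0$ for all $k$.

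Take any sets $F_k$ of $q$ times. Along a subsequence, each gap between consecutive elements of $F_k$ is either constant or tends to infinity. This splits $F_k$ into clusters of fixed shape. With probability tending to $1$ no cluster is cut. By mixing of all orders, the laws of $(X_t)_{t\in F_k}$ under $\rho$ and under $\nu_k$ then converge to the same product over the clusters. Thus $d_q(\nu_k,\rho)\to0$ for every $q$, and Theorem~\ref{th:crit} completes the proof.
\end{proof}

\end{document}
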